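# WORST-CASE AMPLIFICATION OF THE EVPI BY ROLLING-HORIZON SCENARIO TREES IN STRONGLY CONVEX STOCHASTIC PROGRAMMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines how small the expected value of perfect information (EVPI) must be to justify the use of a small scenario tree. It treats unconstrained $T$-stage programmes with finitely many data paths and a smooth strongly convex objective of condition number at most $\kappa$. At each stage the remaining problem is solved on a tree of at most $N$ possible data paths, and the root decision is implemented. For each fixed $\kappa>1$, and $T$ at least a $\kappa$-dependent multiple of $\log 2N$, the worst-case loss with the best choice of trees is $\exp\Theta(T/\log 2N)$ times the EVPI. The lower bound holds for quadratic objectives and every way of building the trees, including sequential importance sampling with exact EVPI values. The upper bound is attained by conditional Monte Carlo sampling with predetermined branching numbers. The growth rate per stage is of order $\log^2\kappa/\log\kappa N$ for $\kappa\ge2$, and is $e^{-\Theta(1/(\kappa-1))}/\log 2N$ as $\kappa\to1$. By contrast, a policy which samples one scenario per stage and disregards its own earlier decisions loses at most $2\kappa$ times the EVPI at every horizon.

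## 1. INTRODUCTION

This paper examines the principle that a stochastic programme with negligible *expected value of perfect information* (EVPI) needs few scenarios. Dempster [5, Theorems 1 and 3] shows that the EVPI process is a nonnegative supermartingale along an optimal decision process, so that it stays at zero once it arrives there. His algorithms [5, §4] replace zero by a tolerance: below a node whose EVPI is less than the tolerance, only one scenario is kept. The question addressed here is what this replacement can cost.

A tree prescribes decisions only on its own scenarios. When the real data leave the tree, the standard remedy is to build a new tree and solve again in a *rolling horizon*. A first small error then moves the decisions off the optimal process, where the supermartingale property gives no protection. The EVPI of the remaining problem can grow, and permit a larger second error.

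We show that this feedback can be exponential even for unconstrained quadratic objectives with condition number arbitrarily close to one. No importance criterion prevents it. Allowing $N$ scenarios slows the growth only by a factor of order $\log 2N$, and this is sharp. In particular, a loss within a fixed multiple of the EVPI requires, in the worst case, exponentially many scenarios in the horizon.

Several lines of earlier work bear on the question. Birge [3] distinguished the EVPI from the cost of using the solution of the expected value problem. The closest performance guarantee is that of Mercier and Van Hentenryck [9], who bound the loss of re-solving on independent scenarios by a sampling error and an anticipatory gap. Their gap takes account of decision sequences other than the optimal one. Our examples show how much can be lost by attending to the optimal one alone.

Bertazzi and Maggioni [2] give a worst-case analysis of rolling horizons for a transportation problem. Shin, Na and Anitescu [12] prove near-optimality for linear-quadratic control with complete trees over a moving window. Their stabilizability and detectability assumptions make distant stages unimportant, which a bound on the condition number does not do. Shapiro [11] and Reaiche [10] give upper and lower bounds on the size of one conditionally sampled balanced tree needed for a given absolute accuracy. The lower bounds below concern the decisions actually implemented, and apply to arbitrary trees of possible data paths chosen with full knowledge of the problem. To my knowledge neither the exponential amplification of the EVPI nor its rate has been established before.

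Section 2 states the main theorem. In §3 it is shown that every small tree for a fair market contains a cheap arbitrage. This is used in §4 in a financial example, where the rolling-horizon investor runs a Ponzi scheme, and in §5 to obtain exponential growth for every condition number above one. Section 6 gives a sampling scheme with the matching rate, §7 assembles the bounds and §8 concludes. We first fix the class of problems.

Let $\omega=(\omega_1,\dots,\omega_T)$ be a *data process* with a finite set $\Omega$ of possible paths and with $\omega_1$ deterministic. The decision $x_t\in\mathbb R^{d_t}$ is taken after the history $\omega^t$ is observed. The dimensions $d_t\ge0$ are arbitrary. We consider

$$\text{(SP)}\qquad \pi_0:=\min\{\mathbb E f(\omega,x):\ x\text{ nonanticipative}\}.$$

A function $g$ on a Euclidean space is *$\kappa$-conditioned* if $g(x)-|x|^2$ and $\kappa|x|^2-g(x)$ are both convex. Up to a constant factor, these are the smooth strongly convex functions of condition number at most $\kappa$. We call (SP) $\kappa$-conditioned if every $f(\omega,\cdot)$ is. Its perfect foresight value and its EVPI are

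$$\varphi_0:=\mathbb E\min_x f(\omega,x),\qquad \eta:=\pi_0-\varphi_0 .$$

## 2. EVPI AMPLIFICATION: THE MAIN THEOREM

A *scenario tree* at $\omega^t$ has its root at stage $t$ and its leaves at stage $T$. Each path from the root to a leaf, called a *scenario*, carries a continuation of $\omega^t$ in $\Omega$ and a positive probability. Siblings may carry the same datum, as happens in sampled trees. The *tree problem* assigns one decision to each node and minimizes the tree expectation $\hat{\mathbb E}f$, with the implemented decisions $x^{t-1}$ held fixed.

An *$N$-scenario policy* chooses at each stage $t$ a tree at $\omega^t$ with at most $N$ scenarios, solves the tree problem and implements its root decision. The shape, data and probabilities of the tree may depend in any way on the problem, on the past and on random numbers independent of $\omega$. Any amount of expansion, collapse and resampling may therefore precede the choice.

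The *regret* of a policy is $R:=\mathbb Ef(\omega,x)-\varphi_0$, so its excess cost over the optimum is $R-\eta$. The *amplification factor* $A(T,N,\kappa)$ is the infimum of those $A\ge1$ for which every $\kappa$-conditioned $T$-stage problem has an $N$-scenario policy with $R\le A\eta$. It is nondecreasing in $\kappa$. It is also nondecreasing in $T$, since we may append *empty stages* with no data and no decisions.

Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $T^{-1}\log A(T,N,\kappa)$ as $T\to\infty$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Theorem 1.** *For each $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that, for all $N\ge1$ and $T\ge C_\kappa\log2N$,*

$$c_\kappa\frac{T}{\log 2N}\le\log A(T,N,\kappa)\le C_\kappa\frac{T}{\log 2N}.\tag{1}$$

*Moreover, for all $N\ge1$,*

$$c\,\frac{\log^2\kappa}{\log\kappa N}\le\underline\alpha\le\overline\alpha\le C\,\frac{\log^2\kappa}{\log\kappa N}\qquad(\kappa\ge2),\tag{2}$$

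$$\frac{e^{-C/(\kappa-1)}}{\log 2N}\le\underline\alpha\le\overline\alpha\le\frac{Ce^{-c/(\kappa-1)}}{\log 2N}\qquad(1<\kappa\le2).\tag{3}$$

*The lower bounds are attained by problems, depending on $T$, $N$ and $\kappa$, with quadratic objectives and independent identically distributed data.*

We shall use some standard facts. The $\kappa$-conditioned functions are closed under averaging, under fixing some variables and under minimizing over some variables. If $g$ is $\kappa$-conditioned with minimizer $x^*$, then

$$|x-x^*|^2\le g(x)-g(x^*)\le\kappa|x-x^*|^2,\qquad|\nabla g(x)|^2\le4\kappa\,(g(x)-g(x^*)),\tag{4}$$

$$|\nabla g(x)-\nabla g(x')-(\kappa+1)(x-x')|\le(\kappa-1)|x-x'|.\tag{5}$$

Let $z(\omega)$ minimize $f(\omega,\cdot)$, and put

$$\ell(\omega,x):=f(\omega,x)-f(\omega,z(\omega)),\qquad\sigma_t^2:=\mathbb E\,\big|z_t-\mathbb E\{z_t|\omega^t\}\big|^2 .$$

Then $R=\mathbb E\ell$. Applying (4) to the optimal decision process gives

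$$\sum_t\sigma_t^2\le\eta.\tag{6}$$

The next observation, in the spirit of Thompson sampling, shows that the growth in Theorem 1 is caused by the way the trees are used.

**Proposition 1.** *Let (SP) be $\kappa$-conditioned. At stage $t$ draw one path $\omega'$ from the conditional law given $\omega^t$ and implement $z_t(\omega')$. Then $R\le2\kappa\eta$.*

**Proof.** Given $\omega^t$, the vectors $x_t$ and $z_t(\omega)$ are independent with the same law. Hence $\mathbb E|x_t-z_t|^2=2\sigma_t^2$. Now use (4) and (6). □

This is not a 1-scenario policy in our sense, because in computing $z(\omega')$ it treats the earlier decisions as still free.

## 3. SPURIOUS ARBITRAGE IN SCENARIO TREES

Both lower bounds use the following fair market. Fix integers $h,m,K\ge1$ and let $T:=Km+1$. The data $\omega_2,\dots,\omega_T$ are independent and uniform on the *labels* $1,\dots,2h$. The *returns* are

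$$\xi_t:=\sqrt{\tfrac{2h}{2h-1}}\,\Big(e_{\omega_t}-\tfrac1{2h}\mathbf 1\Big)\in\mathbb R^{2h},$$

where $e_i$ are the coordinate vectors. Thus $|\xi_t|=1$ and $\mathbb E\xi_t=0$.

At each stage $t<T$ a *position* $y_t\in\mathbb R^{2h}$ is chosen. For the *block* $B_k:=\{(k-1)m+1,\dots,km\}$ define the gain and the trading cost by

$$G_k:=m^{-1/2}\sum_{t\in B_k}\langle\xi_{t+1},y_t\rangle,\qquad Y_k:=\sum_{t\in B_k}|y_t|^2 .$$

By the Cauchy–Schwarz inequality, $G_k^2\le Y_k$. At stage $km+1$, when $G_k$ has become known, a further scalar decision $s_k$ is taken, for $k=1,\dots,K$. We set $s_0:=1$.

It is well known that trees can contain arbitrages absent from the market they represent (Klaassen [7], Geyer, Hanke and Weissensteiner [6]). We need an arbitrage in every tree, with a bound on its cost. The proof adapts the halving algorithm of learning theory (see Littlestone [8]).

**Lemma 1.** *Let $b:=\lfloor\log N/\log(h+1)\rfloor$ and $m>2b$. Take any tree with at most $N$ scenarios rooted at stage $km+1$, and any real numbers $g_{k+1},\dots,g_K$. There are positions at the nodes such that, on every scenario and for every $l>k$,*

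$$G_l=g_l,\qquad Y_l\le(2h-1)(1-2b/m)^{-2}g_l^2 .$$

**Proof.** At a nonterminal node, count the scenarios through the node according to their next label. Let $S$ consist of $h$ labels with the largest counts, and put

$$y^S:=\sqrt{\tfrac{2h-1}{2h}}\,(\mathbf 1_S-\mathbf 1_{S^c}).$$

Then $|y^S|^2=2h-1$. The position $y^S$ returns $+1$ if the next label is in $S$ (a *hit*) and $-1$ otherwise (a *miss*).

A miss divides the number of scenarios through the current node by at least $h+1$. Hence no scenario has more than $b$ misses. Within each block, the number of hits minus the number of misses therefore reaches $m-2b$ at some step. In block $l$, hold $g_l\sqrt m\,(m-2b)^{-1}y^S$ until this happens and zero afterwards. This gives the stated gain and cost. □

Both objectives below satisfy $f\ge|x|^2$. A root decision thus has squared norm at most $\max_\omega f(\omega,x^{t-1},0)$, and by induction all implemented decisions are bounded. Real gains are consequently sums of martingale differences. Also $\varphi_0\ge0$, so for $A\ge1$

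$$R\le A\eta\quad\text{implies}\quad\mathbb Ef\le A\pi_0.\tag{7}$$

## 4. A FINANCIAL EXAMPLE

Interpret $s_k$ as a debt. After block $k$ the investor owes $s_{k-1}-G_k$. Any part of this can be rolled over at the interest factor $\lambda$, and the rest must be settled at a quadratic penalty. The objective is

$$f:=\sum_{k=1}^K\Big[s_k^2+Y_k+\Lambda\,(s_{k-1}-G_k-s_k/\lambda)^2\Big].\tag{8}$$

Settling the whole debt at the first opportunity costs $\Lambda$. Every small tree, however, promises that the next block of trading will repay the debt cheaply. The investor therefore rolls it over. The promised gain has mean zero in the real market, and the next tree makes the same promise about a larger debt.

**Theorem 2.** *Let $h\ge1$ be an integer, $\kappa-1\ge128h$ and $m:=4\lfloor\log N/\log(h+1)\rfloor+1$. Then*

$$A(Km+1,N,\kappa)\ge\frac1\kappa\Big(\frac{\kappa-1}{128h}\Big)^K .$$

**Proof.** In (8) take $\Lambda:=(\kappa-1)/4$ and $\lambda:=\sqrt{\Lambda/(8h)}\ge2$. The linear part of the vector $(s_{k-1}-G_k-s_k/\lambda)_k$ has norm at most $\frac32|s|+|y|\le2|x|$, where $s=(s_1,\dots,s_K)$. So the quadratic part of $f$ lies between $|x|^2$ and $(1+4\Lambda)|x|^2=\kappa|x|^2$. Taking $x=0$ shows that $\pi_0\le\Lambda\le\kappa$.

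Consider the tree problem of any $N$-scenario policy at stage $km+1$. The term $s_k^2$ and the summands of (8) with index above $k$ make up a quadratic form in the undecided variables. Minimizing its tree expectation over all of them except $s_k$ gives $\gamma s_k^2$, for some $\gamma\ge1$ depending on the tree.

By Lemma 1 we can arrange $G_{k+1}=s_k$ at cost at most $4(2h-1)s_k^2$, with all later debts and gains zero. Hence $\gamma\le8h$. (For $k=K$ we have $\gamma=1$.)

The implemented $s_k$ minimizes $\gamma s_k^2+\Lambda(s_{k-1}-G_k-s_k/\lambda)^2$, so

$$s_k=\frac{\lambda\,(s_{k-1}-G_k)}{1+\gamma/(8h)},\qquad s_k^2\ge\frac{\lambda^2}4(s_{k-1}-G_k)^2 .$$

In the real market $\mathbb E\,s_{k-1}G_k=0$. Therefore $\mathbb Es_k^2\ge(\lambda^2/4)\,\mathbb Es_{k-1}^2$, and $\mathbb Ef\ge(\lambda^2/4)^K$. The result follows from (7). □

The choice $h=N$ gives $m=1$. For fixed $N$ and large $\kappa$, the expected squared debt is thus multiplied by a factor of order $\kappa$ at every stage.

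## 5. ALMOST PERFECTLY CONDITIONED PROBLEMS

The example of §4 needs a large condition number, and one might expect stability below some threshold. There is no such threshold.

**Theorem 3.** *For $1<\kappa\le2$ and all $T,N\ge1$,*

$$\log A(T,N,\kappa)\ge e^{-C/(\kappa-1)}\frac{T}{\log2N}-\frac C{\kappa-1}.$$

We shall penalize a linear filter of the interleaved sequence of debts and gains. A tree plans to cancel the output of the filter by using the gains. In reality the gains are almost zero, so only the even coefficients of the filter act. We therefore need a filter of almost constant modulus whose even part has a zero inside the unit disc.

Its existence rests on the classical fact that a bounded harmonic function can have an unbounded conjugate. The same fact underlies the sensitivity of spectral factorization (Anderson [1]).

**Lemma 2.** *Let $1<\kappa\le2$ and put $\theta:=\pi^2/(2\log\kappa)$, $\delta:=1/\cosh2\theta$ and $\lambda:=(1+\delta)^2$. There are functions $F$ and $q$, analytic near the closed unit disc and with real Taylor coefficients, such that on the disc*

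$$1\le|F|\le\sqrt\kappa,\qquad Q^{-1}\le|q|\le Q:=e^{C\theta},\qquad\frac{F(\zeta)+F(-\zeta)}2=(1+\lambda\zeta^2)\,q(\zeta^2).$$

**Proof.** Put $a:=\pi/(2\theta)=(\log\kappa)/\pi$ and

$$\psi:=\arctan(\zeta\tanh2\theta),\qquad F(\zeta):=\kappa^{1/4}e^{a\psi}.$$

For $|\zeta|\le1$, the point $\psi$ lies in the rectangle $|\mathrm{Re}\,\psi|\le\pi/4$, $|\mathrm{Im}\,\psi|\le2\theta$. Since $e^{a\pi/4}=\kappa^{1/4}$, the bounds on $F$ follow.

The even part of $F$ is $\kappa^{1/4}\cosh a\psi$. Since $\tanh2\theta/\tanh\theta=1+\delta$, we have $1+\lambda\zeta^2=1+\tan^2\psi/\tanh^2\theta$. The required quotient is thus

$$q(\zeta^2)=\kappa^{1/4}\,\frac{\cosh a\psi\ \cos^2\psi\ \sinh^2\theta}{\sin(\psi-i\theta)\,\sin(\psi+i\theta)} .$$

In the rectangle, numerator and denominator both have simple zeros at $\pm i\theta$ and no others. So the quotient is analytic and nonzero there.

On the vertical sides, the two sines have modulus at least $2^{-1/2}$ and $|\cosh a\psi|\ge\sinh(a\pi/4)\ge1/\theta$. On the horizontal sides, the sines have modulus at least $\sinh\theta>1$, and $|\cosh a\psi|\ge1$ because $2a\theta=\pi$. Throughout the rectangle $|\cos\psi|\ge2^{-1/2}$, and every factor has modulus at most $e^{C\theta}$. The maximum principle, applied to the quotient and to its reciprocal, completes the proof. □

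For a finite sequence $w$ write $(F*w)_j:=\sum_{i\le j}F_{j-i}w_i$, where $F_i$ are the Taylor coefficients. Parseval's identity, applied to $F$ and $1/F$, gives for every $j$

$$|w_{\le j}|\le|(F*w)_{\le j}|\le\sqrt\kappa\,|w_{\le j}|.\tag{9}$$

The same holds for $q$ with the constants $Q^{-1}$ and $Q$.

**Proof of Theorem 3.** Use the market of §3 with

$$h:=1,\qquad\epsilon:=\delta^2/(7Q),\qquad m:=\lceil8\epsilon^{-2}\log_22N\rceil .$$

Then $(1-2b/m)^{-2}\le1+\epsilon^2$ and $e^{4/m}\le1+\epsilon^2$. Let $w=(w_0,\dots,w_{2K}):=(s_0,G_1,s_1,\dots,G_K,s_K)$ and

$$f:=\sum_{j=0}^{2K}(F*w)_j^2+\sum_{k=1}^K(Y_k-G_k^2).\tag{10}$$

By (9) and $G_k^2\le Y_k$, we have $s_0^2+|x|^2\le f\le\kappa(s_0^2+|x|^2)$ for any value of $s_0$. The case $s_0=0$ shows that $f$ is $\kappa$-conditioned. The actual value $s_0=1$ gives $\pi_0\le\kappa\le2$. Fix any $N$-scenario policy.

*Step 1: the policy nearly cancels the even outputs.* Let $r_k:=(F*w)_{2k}$. We claim that

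$$|r_k|\le\epsilon\,|w_{<2k}|,\qquad k=1,\dots,K.\tag{11}$$

At stage $km+1$ the entries $w_{<2k}$ are fixed. The undecided terms of (10) are $(F*w)_j^2$ for $j\ge2k$ and $Y_l-G_l^2$ for $l>k$. All are nonnegative, and $r_k$ is determined at the root.

Since $F(0)\ne0$, there is an extension $\tilde w$ of $w_{<2k}$ with $(F*\tilde w)_j=0$ for all $j\ge2k$. By (9), $|\tilde w|^2\le2|w_{<2k}|^2$, so the new entries have sum of squares at most $|w_{<2k}|^2$. Lemma 1 realizes $\tilde w$ on every scenario with $Y_l-G_l^2\le\epsilon^2G_l^2$. The undecided terms then total at most $\epsilon^2|w_{<2k}|^2$. The tree optimum does at least as well, which proves (11).

*Step 2: the real gains are small.* We claim that

$$\mathbb EG_k^2\le\epsilon^2\,\mathbb E|w_{\le2k-2}|^2.\tag{12}$$

Write $f=|y|^2+\langle w,Hw\rangle$. By (9) the symmetric matrix $H$ has its eigenvalues in $[0,2]$. Let $t\in B_k$, and let $\bar G_t$ be the part of $G_k$ earned by positions taken before stage $t$.

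Compare the tree solution at stage $t$ with the plan which keeps $w_{\le2k-2}$ and the earlier positions, and sets all other decisions to zero. This shows that the tree solution satisfies

$$\hat{\mathbb E}\langle w,Hw\rangle\le2\big(|w_{\le2k-2}|^2+\bar G_t^2\big).$$

Stationarity in $y_t$ gives $y_t=-m^{-1/2}\,\hat{\mathbb E}[(Hw)_{2k-1}\xi_{t+1}]$. Since $|Hw|^2\le2\langle w,Hw\rangle$, it follows that

$$|y_t|^2\le\frac4m\big(|w_{\le2k-2}|^2+\bar G_t^2\big).$$

The position $y_t$ adds at most $\mathbb E|y_t|^2/m$ to the mean square of the running gain. So each of the $m$ stages of the block multiplies $\mathbb E(|w_{\le2k-2}|^2+\bar G_t^2)$ by at most $1+4/m^2$. As $e^{4/m}-1\le\epsilon^2$, we obtain (12).

*Step 3: growth.* Let $u:=q*(s_0,\dots,s_K)$, and define nonnegative numbers by

$$U_k^2:=\mathbb Eu_k^2,\qquad S_k^2:=\mathbb E\sum_{j=0}^ks_j^2,\qquad\Gamma_k^2:=\mathbb E\sum_{j=1}^kG_j^2 .$$

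The factorization in Lemma 2 gives

$$r_k=u_k+\lambda u_{k-1}+\sum_{j=1}^kF_{2(k-j)+1}G_j .$$

Since $\sum_iF_i^2\le2$, it follows from (11) that

$$U_k\ge\lambda U_{k-1}-\epsilon(S_{k-1}+\Gamma_k)-\sqrt2\,\Gamma_k.\tag{13}$$

We show by induction that $U_k\ge(1+\delta)U_{k-1}$ for $k\ge1$. Suppose this holds for all smaller indices. For $j<k$ we then have

$$S_j^2\le Q^2\sum_{i\le j}U_i^2\le\frac{2Q^2}\delta\,\lambda^{-(k-1-j)}U_{k-1}^2 .$$

In particular $S_{k-1}\le(2Q/\delta)U_{k-1}$. By (12), $\Gamma_j^2\le(1+\epsilon^2)\Gamma_{j-1}^2+\epsilon^2S_{j-1}^2$. Using $(1+\epsilon^2)/\lambda\le1/(1+\delta)$, we get

$$\Gamma_k^2\le\epsilon^2\sum_{j<k}(1+\epsilon^2)^{k-1-j}S_j^2\le\Big(\frac{2Q\epsilon}\delta\Big)^2U_{k-1}^2 .$$

The terms subtracted in (13) therefore total at most $(7Q\epsilon/\delta)U_{k-1}=\delta U_{k-1}$. As $\lambda-\delta\ge1+\delta$, the induction is complete.

Finally $U_0=|F(0)|\ge1$, so $\mathbb Ef\ge S_K^2\ge Q^{-2}(1+\delta)^{2K}$. By (7),

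$$A(Km+1,N,\kappa)\ge\frac{(1+\delta)^{2K}}{2Q^2}.$$

This is trivially true for $K=0$ as well. Take $K=\lfloor(T-1)/m\rfloor\ge T/m-1$. The theorem follows because $\delta\ge e^{-2\theta}$, $m\le e^{C\theta}\log2N$ and $\theta\le C/(\kappa-1)$. □

**Remark.** In both (8) and (10), $f$ is $|y|^2$ plus a convex function of the debts and gains. By Jensen's inequality the optimal decisions are deterministic with $y=0$, and they cost $\pi_0\le\kappa$ on every path. Since $f\ge0$, the *entire* EVPI process of [5] is at most $\kappa$, at every node and for every horizon. Changing $s_0$ multiplies this process and the loss by $s_0^2$. Thus for any tolerance there is a remaining problem whose EVPI process lies below the tolerance everywhere, while every $N$-scenario policy loses exponentially more.

## 6. A SAMPLING SCHEME WITH THE OPTIMAL RATE

In the examples, each tree takes a view of the future which later trees revise. The following scheme makes large revisions rare. It branches most at the nearest stages, and changes its branching structure on a dyadic schedule.

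Fix $m=2^J$ and $M=2^I$ with integers $I,J\ge0$, and put

$$n_j:=\lceil\kappa^2\rceil\,M\,4^{J-j},\qquad0\le j<J.$$

Let $\nu(t)$ be the largest $j\le J$ such that $2^j$ divides $t-1$. Append empty stages so that the last stage is empty and has index $Km+1$. This affects no decision. The tree $\mathcal T_t$ used at stage $t$ is drawn afresh by the following recursive rule.

1. If $\nu(t)=J$, it is a single scenario drawn from the conditional law.
2. If $\nu(t)=j<J$, put $v:=t+2^j$. Each node at stages $t,\dots,v-1$ receives $n_j$ equally likely children, drawn independently from its conditional law. An independent tree $\mathcal T_v$ is attached at each node of stage $v$.

In the second case $\nu(v)>j$, so each $j$ is used at most once in the recursion. Since $\sum_{j<J}2^j=m-1$ and $\sum_{j<J}(J-j)2^j\le2(m-1)$, every tree has at most

$$\prod_{j<J}n_j^{2^j}\le(32\kappa^2M)^{m-1}\tag{14}$$

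scenarios. Write $\beta:=(\kappa-1)/(\kappa+1)$.

**Theorem 4.** *On every $\kappa$-conditioned $T$-stage problem, this policy satisfies the following bounds.*

a) *If $M=1$, then $R\le(37\kappa)^{\lceil T/m\rceil}\eta$.*

b) *If $(I+1)\beta\le1/11$, then $R\le119^{\lceil T/(mM)\rceil}\eta$.*

We may replace $f$ by $\ell$ without changing any decision. Let $V_t$ be the expected optimal value of the tree problem at stage $t$. Then $V_1=0$ and $V_{Km+1}=R$.

**Lemma 3.** *If $\nu(t)=j<J$, then $V_{t+1}\le(1+4\kappa^2/n_j)V_t$.*

**Proof.** Write $n:=n_j$ and $v:=t+2^j$, and condition on $(\omega^t,x^{t-1})$. Draw a history $\omega^v$ and a tree $\mathcal T_v$ at it. Let $\Phi(x_t,\dots,x_{v-1})$ be the optimal value of the problem on that tree, given the earlier decisions. By backward recursion, this random function is nonnegative and $\kappa$-conditioned.

Let $W(x_t)$ be the minimum of $\mathbb E\Phi$ over decisions $x_u$ depending only on $\omega^u$, for $t<u<v$. The function $W$ is also $\kappa$-conditioned. Let $W^*$ be its minimum and $x^*$ the corresponding decision process. By optimality and (4), the gradient $\gamma:=\nabla\Phi(x^*)$ satisfies

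$$\mathbb E\{\gamma_u|\omega^u\}=0,\qquad\mathbb E|\gamma|^2\le4\kappa W^* .$$

The problem on $\mathcal T_t$ is to minimize $\hat{\mathbb E}\Phi$, the average over the nodes of stage $v$. At a node of stage $u<v$, let $\bar\gamma_u$ be the average of $\gamma_u$ over its descendants at stage $v$. Given the history of the node, this is a mean of $n$ independent centred vectors, one for each child. Each has mean square at most $\mathbb E\{|\gamma_u|^2|\omega^u\}$. Hence $\mathbb E\hat{\mathbb E}|\bar\gamma|^2\le4\kappa W^*/n$.

Let $\hat x$ solve the tree problem and put $\Delta:=\hat x-x^*$. Strong convexity gives

$$\hat{\mathbb E}\Phi(\hat x)\ge\hat{\mathbb E}\Phi(x^*)+\hat{\mathbb E}\big(\langle\bar\gamma,\Delta\rangle+|\Delta|^2\big)\ge\hat{\mathbb E}\Phi(x^*)-\tfrac14\hat{\mathbb E}|\bar\gamma|^2 .$$

Since $\mathbb E\hat{\mathbb E}\Phi(x^*)=W^*$, the expected tree value $V$ satisfies $V\ge(1-\kappa/n)W^*$.

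Optimality of $\hat x$ gives $\hat{\mathbb E}\Phi(x^*)\ge\hat{\mathbb E}\Phi(\hat x)+|\Delta_t|^2$. So $\mathbb E|\Delta_t|^2\le W^*-V\le\kappa W^*/n$. By (4) and $n\ge4\kappa^2$,

$$\mathbb EW(\hat x_t)\le\Big(1+\frac{\kappa^2}n\Big)W^*\le\frac{1+\kappa^2/n}{1-\kappa/n}\,V\le\Big(1+\frac{4\kappa^2}n\Big)V .$$

The recursion defining $\mathcal T_{t+1}$ passes through the stages $t+1,t+2,t+4,\dots,v$. So this tree too consists of conditional sampling up to stage $v$, followed by trees $\mathcal T_v$. Insert into it the decision process which attains $W(\hat x_t)$. Its optimal value, averaged over $\omega_{t+1}$ and the sampling, is then seen to be at most $W(\hat x_t)$. This last step is the usual one-sided bias argument (cf. [5, Theorem 6]). Taking expectations completes the proof. □

Let the blocks $B_k$ be as in §3. Let $p^k$ minimize $\ell(\omega,\cdot)$ among vectors which agree with the implemented decisions up to stage $km$. Thus $p^0=z$. Put

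$$L_k:=\mathbb E\ell(\omega,p^k),\qquad P_k:=\sum_{u\in B_{k+1}}\mathbb E|p^k_u-z_u|^2,\qquad\Sigma_k:=\sum_{u\in B_{k+1}}\sigma_u^2 .$$

The tree at stage $km+1$ is a single sampled scenario, so $L_k=V_{km+1}$.

**Lemma 4.** *For $0\le k<K$, $\ L_{k+1}\le e^{2/M}(L_k+4\kappa P_k+4\kappa\Sigma_k)$.*

**Proof.** Let $t:=km+1$ and $\tilde x_u:=\mathbb E\{p^k_u|\omega^u,x^{km}\}$. The nodes of $\mathcal T_{t+1}$ do not branch from stage $t+m$ onwards. We may therefore use $\tilde x_u$ for $t<u<t+m$, and complete each scenario with perfect foresight. Each scenario, jointly with $x^t$, has the law of $(\omega,x^t)$. Applying (4) to the minimum of $\ell$ over the decisions after the block gives

$$V_{t+1}\le L_k+\kappa\,\mathbb E|x_t-p_t^k|^2+\kappa\sum_{t<u<t+m}\mathbb E|\tilde x_u-p^k_u|^2 .$$

Given $(\omega^t,x^{km})$, the vectors $x_t$ and $p_t^k$ are independent with the same law. So $\mathbb E|x_t-p^k_t|^2=2\,\mathbb E|\tilde x_t-p^k_t|^2$. Moreover, for every $u\in B_{k+1}$,

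$$\mathbb E|\tilde x_u-p^k_u|^2\le\mathbb E\big|\mathbb E\{z_u|\omega^u\}-p^k_u\big|^2\le2\sigma_u^2+2\,\mathbb E|p^k_u-z_u|^2 .$$

Hence $V_{t+1}\le L_k+4\kappa(P_k+\Sigma_k)$.

Among the other stages of the block, $2^{J-j-1}$ have $\nu=j$. By Lemma 3 they increase $V$ by a total factor of at most $\exp\sum_{j<J}2^{J-j+1}\kappa^2/n_j\le e^{2/M}$. □

**Proof of Theorem 4.** a) Take $K=\lceil T/m\rceil$. By (4), $P_k\le L_k$. Lemma 4 then gives $L_{k+1}\le5e^2\kappa(L_k+\Sigma_k)$. Iterate from $L_0=0$, and use (6) and $5e^2<37$.

b) Here $\kappa\le2$. Take $K=M\lceil T/(mM)\rceil$. We bound the $P_k$ over a run of $M$ blocks by the dyadic decomposition of Rademacher and Menshov.

Fix $\omega$ and the implemented decisions, and let $i<k$. The vector $p^k$ lies in the affine space over which $p^i$ minimizes $\ell$. So $|p^k-p^i|^2\le\ell(p^k)-\ell(p^i)$, and in particular $\ell(p^k)$ is nondecreasing in $k$. The gradients at $p^i$ and $p^k$ both vanish in all stages after $km$. Hence (5) yields

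$$|(p^k-p^i)_{>km}|^2\le\beta^2\big(\ell(p^k)-\ell(p^i)\big).\tag{15}$$

Let $k_0<K$ be a multiple of $M$, and let $k_0\le k<k_0+M$. Write $[k]_j$ for $k$ rounded down to a multiple of $2^j$. Then

$$p^k-z=(p^{k_0}-p^0)+\sum_{j=0}^{I-1}\big(p^{[k]_j}-p^{[k]_{j+1}}\big).$$

Take one of these $I+1$ terms, restrict it to $B_{k+1}$, and sum the squared norms over $k$. We claim that the result is at most $\beta^2\ell(p^{k_0+M})$.

For the first term this follows directly from (15). The term with index $j$ is either zero or equal to $p^{i+2^j}-p^i$, where $i=[k]_{j+1}$. For a given $i$, the blocks on which it is used are distinct and come after stage $(i+2^j)m$. By (15) they contribute at most $\beta^2(\ell(p^{i+2^j})-\ell(p^i))$. The intervals $[i,i+2^j]$ are disjoint, so the claim follows by summing over $i$.

The triangle inequality now gives

$$\sum_{k=k_0}^{k_0+M-1}P_k\le(I+1)^2\beta^2L_{k_0+M}\le\frac{L_{k_0+M}}{121}.$$

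Applying Lemma 4 to the $M$ blocks of the run, we obtain

$$L_{k_0+M}\le e^2\Big(L_{k_0}+8\sum_{k=k_0}^{k_0+M-1}\Sigma_k\Big)+\frac{8e^2}{121}L_{k_0+M}.$$

Since $8e^2/121<1/2$ and $16e^2<119$, this gives $L_{k_0+M}\le119\,(L_{k_0}+\sum_k\Sigma_k)$, the sum being over the run. Iterate over the runs and use (6). □

## 7. PROOF OF THE MAIN THEOREM

*Upper bounds.* Given $M$, let $m$ be the largest power of two for which the right side of (14) is at most $N$. Then

$$2m>\frac{\log(32\kappa^2MN)}{\log(32\kappa^2M)} .$$

With $M=1$, Theorem 4a) gives

$$\log A(T,N,\kappa)\le\Big(1+\frac{2T\log32\kappa^2}{\log32\kappa^2N}\Big)\log37\kappa .$$

This proves the upper bounds in (1) and (2), and that in (3) for $\kappa>6/5$.

For $\kappa\le6/5$ take $I:=\lfloor1/(11\beta)\rfloor-1\ge0$, so that $M\ge\frac14e^{c/(\kappa-1)}$. Theorem 4b) gives

$$\overline\alpha\le\frac{\log119}{mM}\le\frac{C\log128M}{M\log2N},$$

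which is the upper bound in (3).

*Lower bounds.* Theorem 3 gives the lower bound in (3). By monotonicity in $\kappa$ it also gives that in (1), and that in (2) for $2\le\kappa\le2^{32}$.

For $\kappa\ge2^{32}$ apply Theorem 2 with $h:=\lfloor\sqrt\kappa\rfloor$. Then $(\kappa-1)/(128h)\ge\kappa^{1/4}$ and $m\le8\log(\kappa N)/\log\kappa$. Hence $\underline\alpha\ge\log^2\kappa/(32\log\kappa N)$. □

## 8. CONCLUSION

For the problems treated here, zero EVPI does justify a single scenario, since $A(T,1,\kappa)$ is finite. Theorem 1 shows how far this extends to small EVPI. Fix $\kappa>1$ and suppose that $T\ge C_\kappa\log2N$ stages remain. The largest EVPI tolerance which guarantees regret $\varepsilon$ with $N$-scenario trees is then $\varepsilon\exp(-\Theta(T/\log2N))$. In the worst case, the best sequential importance sampling scheme improves on a fixed branching schedule by at most a $\kappa$-dependent factor in this exponent.

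The lower bounds concern policies which solve the unmodified remaining problem on trees of possible data paths. They do not cover objectives corrected by penalties or value functions. Nor do they cover trees whose nodes carry averaged data or whole conditional distributions, such as those of Bruneel, Schuurmans and Patrinos [4]. Proposition 1 shows that leaving this class of policies can remove the dependence on the horizon altogether.

The upper bounds use the absence of constraints. Their extension to constrained problems remains open, as do the exact constants in (2) and (3).
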